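# The Worst-Case Convergence Rate of Probabilistic Tabu Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Probabilistic Tabu Search algorithm of Kochetov and Goncharov on the $n$-dimensional boolean cube generates an irreducible Markov chain for every length $l$ of the tabu list. For a fixed sampling threshold $p$, their proof bounds the expected time to reach an optimum by $\exp(O(n^3+n^2l))$. This bound is improved here to $(l+1)^3\exp(O(n^3))$. Both exponents 3 are shown to be best possible in the worst case over objective functions, initial states and tie-breaking rules. For $l=o(n^2)$ and every tie-breaking rule, the worst-case time is $(1-p)^{-(1/6+o(1))n^3}$. For the variant that updates its list only after a move, and $n\ge5$, irreducibility holds exactly when $l\le n(n+1)/2-2$. The original range was $l<n(n-1)/4$.

## 1. Introduction

Tabu Search is due to Glover [9]. Faigle and Kern [8] proved convergence for probabilistic versions related to Simulated Annealing. Glover and Hanafi [10] proved finite convergence for versions that remember visited solutions. Kochetov and Goncharov [12] considered a version that remembers only the last $l$ steps and samples each neighbor with probability $p$. Their main theorem states that its Markov chain is irreducible for all $l$ and all $0<p<1$, so an optimum is found with probability 1. Davydov [5] proved convergence of a related algorithm under restrictions on the list.

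The rate of convergence is left unspecified in [12]. The proof there empties the list by $l$ consecutive idle steps, so the bound it yields is exponential in $l$. For fixed $p$ this bound is $\exp(O(n^3+n^2l))$, which is $\exp(O(n^4))$ when the list is comparable in size to the neighborhood. We know of no better general bound.

We determine the worst-case rate for fixed $p$ and all $l$, up to constant factors in its logarithm. Section 3 proves the upper bound $(l+1)^3\exp(O(n^3))$. Section 4 shows that neither exponent can be lowered, and finds the leading constant for $l=o(n^2)$. Section 5 gives the exact range of irreducibility for the modified algorithm of [12].

Several ideas come from elsewhere.

- Lemma 1 adapts an argument for products of stochastic matrices, due to Lorenz [13] and to Hendrickx and Blondel, and sharpened by Chazelle (see [4]): probability is lost only when a reachable set grows. Our main task is to keep the number of such events at $O(n^3)$, although there are exponentially many states.
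- Resampling elements of a Coxeter group with weights exponential in the length, used in Theorem 2, is a standard device [2, 7]. Affine permutations describe periodic exclusion processes in [3].
- The connectivity of the lists alone in Theorem 5, with the current point ignored, follows from Jackson's work on universal cycles [11].

## 2. Probabilistic Tabu Search

We minimize a function $F$ on $B^n=\{0,1\}^n$, with addition modulo 2 and Hamming distance $d$. Throughout, $n\ge5$, $0<p<1$ and $q=1-p$. A *move* is a unit vector $e_i$ or a sum $e_i+e_j$ with $i\ne j$. The set $M$ of moves has $N=n(n+1)/2$ elements.

An *outcome* consists of a point and a tabu list. The list is a sequence of $l$ elements of $M\cup\{0\}$ whose nonzero entries are distinct. It is *empty* if all its entries are 0. A move is *available* if it is not in the list.

**PTS algorithm [12].** Start from an outcome with point $x_0$. For $t=1,2,\dots$ do the following.

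1. Sample each move independently with probability $p$.
2. If no available move is sampled, put $m_t=0$. Otherwise choose a sampled available move $m_t$ that minimizes $F(x_{t-1}+m_t)$.
3. Put $x_t=x_{t-1}+m_t$, append $m_t$ to the list and delete the oldest entry.

No tie-breaking rule is prescribed in [12]. We allow any rule based on the history and the current sample. Let $\tau_y$ be the time of the first visit to $y$, and $\tau$ the time of the first visit to an optimum. Define
$$T(n,p,l)=\sup \mathbf E\,\tau ,$$
where the supremum is over all functions $F$, initial outcomes and tie-breaking rules.

The value of $T$ does not change if the rule may depend only on the current outcome and sample, so that the outcomes form a homogeneous Markov chain. Indeed, fix $F$ and let $V(\omega)$ be the supremum of $\mathbf E\tau$ from the outcome $\omega$. It is finite by Theorem 1 below. Break ties so as to maximize $V$ at the next outcome $\omega'$. Then $V(\omega)\le1+\mathbf EV(\omega')$ at nonoptimal outcomes, and iteration gives $V(\omega)\le\mathbf E\tau$ for this rule.

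## 3. Markov Chains

**Theorem 1.** *For every $l\ge0$, function $F$, tie-breaking rule, initial outcome and point $y\in B^n$,*
$$\mathbf E\,\tau_y\le\Lambda:=\frac{640\,N^4}{pq}\,(1+pl)^3\Big(\frac2q\Big)^{(6n+1)N}.$$

The proof separates the times of the moves from the choice of the moves. We first bring $2n$ special moves next to each other in the order of use. We then reorder them so that the trajectory passes through $y$.

### 3.1. The schedule and the record

Call step $t$ *active* if $m_t\ne0$. Let $t_1<t_2<\cdots$ be the active steps, let $a_j=m_{t_j}$, and let $k_j\ge1$ be the number of moves available at step $t_j$. The nonzero entries of the initial list count as active steps with indices $j\le0$. The sequence $(t_j)$ is the *schedule*. It determines all the $k_j$.

A step with $k$ available moves is active with probability $1-q^k$, and $k$ depends only on which earlier steps were active. So, given the past schedule, the future schedule is independent of the rest of the past. Conditioning the choice of $a_j$ on the whole schedule, in addition to the history, therefore amounts to conditioning on the current step being active.

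In particular, suppose that $b<k$ of the $k$ available moves are declared bad. Given the history and the schedule, the chosen move is not bad with probability at least
$$\frac{q^b(1-q^{k-b})}{1-q^k}\ge q^b\,\frac{k-b}{k}\ge\frac{q^b}{b+1}\ge\Big(\frac q2\Big)^b. \tag{1}$$
The first inequality uses the concavity of $1-q^x$.

Let $W$ be the affine symmetric group. It consists of the bijections $w:\mathbb Z\to\mathbb Z$ with $w(i+N)=w(i)+N$ and $\sum_{i=1}^N(w(i)-i)=0$. It is generated by the elements $s_c$, $c\bmod N$, which exchange $c+rN$ and $c+1+rN$ for all $r$. Put
$$w[b,d]=|\{i\le b:w(i)>d\}|,\qquad w^*[b,d]=|\{i>b:w(i)\le d\}|.$$
Then $w[b,d]-w^*[b,d]=b-d$. We use the following facts from [1, Sections 2.2, 7.1, 8.3].

- **(W1)** The length $\operatorname{inv}(w)$ of $w$ in these generators is the number of pairs $i<j$ with $w(i)>w(j)$, counted up to a common shift by a multiple of $N$.
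- **(W2)** In the Bruhat order, $w\le v$ if and only if $w[b,d]\le v[b,d]$ for all $b,d$. Length is strictly increasing in this order. Taking inverses preserves both order and length.
- **(W3)** If $I(v)=\{w:w\le v\}$, then $I(v)\cup I(v)s_c=I(\max(v,vs_c))$.
- **(W4)** $\sum_{w\in W}z^{\operatorname{inv}(w)}=(1-z^N)/(1-z)^N$ for $0<z<1$ (Bott's formula).

We also need the affine form of the Diaconis–Graham inequalities [6]:
$$\operatorname{inv}(w)\le\sum_{i=1}^N|w(i)-i|=2\sum_{c=1}^Nw[c,c]\le2\operatorname{inv}(w). \tag{2}$$
For the first inequality, charge an inversion $(i,j)$ to $i$ if $i<j\le w(i)$. Otherwise $w(j)<w(i)<j$, and we charge it to $j$. An index $i$ receives at most $|w(i)-i|$ charges. The equality follows by counting the pairs $(i,c)$ with $i\le c<w(i)$. The last inequality holds because a generator changes $\sum|w(i)-i|$ by at most 2.

Enumerate $M$ as $\mu(1),\dots,\mu(N)$, with the initially available moves first and then the tabu moves from oldest to newest. Extend $\mu$ to $\mathbb Z$ with period $N$. For $u\in W$, say that *slot* $i$ holds the *token* $u(i)$ and the move $\mu(u(i))$. Let
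$$G_j=\langle s_j,\dots,s_{j+k_j-2}\rangle,\qquad G_j'=\langle s_{j+1},\dots,s_{j+k_j-2}\rangle .$$
Right multiplication by $G_j$ permutes the slots $j,\dots,j+k_j-1$ arbitrarily, and $G'_j$ is the subgroup that fixes slot $j$.

A *record* of the run is a sequence $u_0=\mathrm{id},u_1,u_2,\dots$ with
$$u_j\in u_{j-1}G_j,\qquad \mu(u_j(j))=a_j .$$
At active step $j$, the slots $j,\dots,j+k_j-1$ of $u_{j-1}$ hold the available moves. The slots $j+k_j,\dots,j+N-1$ hold the tabu moves from oldest to newest. This follows by induction: $u_j$ holds $a_j$ in slot $j+N$, and moves leave the list oldest first.

Thus a record can always be continued. The run determines $u_j$ from $u_{j-1}$ up to a right factor from $G'_j$, which we may choose freely. Note also that $j+k_j$ is nondecreasing in $j$.

Define
$$X(u,c)=x_0+\sum_{\theta\in u((-\infty,c])\,\triangle\,(-\infty,0]}\mu(\theta).$$
Then $X(u,c)=X(u,c-1)+\mu(u(c))$. Since $G_j$ preserves $(-\infty,j-1]$, induction gives
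$$x_{t_j}=X(u_j,j). \tag{3}$$

### 3.2. Steering the record

An *expansion* replaces a set $R\subseteq W$ by $R\cup Rs_c$ for some $c$. It is *strict* if the set grows. The set $RG_j$ arises from $R$ by finitely many expansions.

**Lemma 1.** *Fix the schedule, indices $i<j$ and a set $R\subseteq W$, and put $R'=RG_jG_{j-1}\cdots G_{i+1}$. Suppose that every sequence of expansions from $R$ to $R'$ has at most $L$ strict ones. Given any history with $u_i\in R'$, the record can be continued so that $u_j\in R$ with probability at least $(q/2)^L$.*

**Proof.** Put $R_j=R$ and $R_{h-1}=R_hG_h$. Consider a coset $uG_h$ that meets $R_h$. Among the $k_h$ moves in slots $h,\dots,h+k_h-1$, call a move good if some element of $uG_h\cap R_h$ holds it in slot $h$. Call the others bad. Let $b_h<k_h$ be the largest number of bad moves over all such cosets.

If $u_{h-1}\in R_{h-1}$ and a good move is made, we can choose $u_h\in R_h$. By (1), it is enough to prove $\sum b_h\le L$.

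Expand $R_h$ to $R_hG'_h$, and then expand by $s_h,s_{h+1},\dots,s_{h+k_h-2}$ in this order. After $r$ of the latter expansions, the set consists, within each coset, of the elements that hold a good move in one of the slots $h,\dots,h+r$. So the first $b_h$ of these expansions are strict, and the final set is $R_{h-1}$. Concatenating these sequences for $h=j,\dots,i+1$ proves the claim. ∎

Let
$$U=\{e_i,\ e_i+e_{i+1}:i\bmod n\}.$$
This set has $2n<N$ elements. Choosing one move from each pair $\{e_i,e_i+e_{i+1}\}$ shows that every vector of $B^n$ is the sum of an $n$-element subset of $U$.

**Lemma 2.** *Let $R$ be the set of all $u\in W$ that hold the moves of $U$, in any order, in $2n$ given consecutive slots. Every sequence of expansions from $R$ has at most $(4n+1)N$ strict ones.*

**Proof.** Put $m=2n$. Membership of $u$ in any set of the sequence depends only on the $m$-element set $Y\subset\mathbb Z_N$ of slots that hold $U$. Represent $Y$ by a height function
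$$h(i)=\text{const}+\sum_{r\in Y}\lfloor (i-r)/N\rfloor$$
with an integer constant. Its increments are 0 or 1. The generator $s_c$ replaces $h(c)$ by $h(c-1)+h(c+1)-h(c)$, and does the same at all points congruent to $c$.

For height functions $f\le g$, let $[f,g]$ be the set of height functions between them. We claim that
$$[f,g]\cup s_c[f,g]=[f',g'],\qquad f'=\min(f,s_cf),\quad g'=\max(g,s_cg).$$
The inclusion from left to right follows from
$$g'(c)=\min(g(c-1)+1,\,g(c+1)),\qquad f'(c)=\max(f(c-1),\,f(c+1)-1).$$
Conversely, let $h\in[f',g']$ and $h(c)>g(c)$. Then $h(c-1)=g(c)$ and $h(c)=h(c+1)=g(c)+1$, so $s_ch\in[f,g]$. The case $h(c)<f(c)$ is symmetric.

Hence each set of the sequence is represented by an interval $[f,g]$, with $f=g$ at the start. A strict expansion raises the area $\sum_{i=1}^N(g(i)-f(i))$ by at least 1.

For any height function, $h(i)-mi/N$ is a constant minus a sum of $m$ fractional parts. It therefore differs from its mean $\bar h$ by at most $m/2$. If the area is at least $(2m+1)N$, then $\bar g-\bar f\ge2m+1$. Every $Y$ has a height function with $\bar f+m\le\bar h\le\bar f+m+1$, and this function then lies in $[f,g]$. So the set is $W$, and no further expansion is strict. ∎

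**Lemma 3.** *Let $v[c,c]\ge n$. Let $z\in W$ permute the interval $(c-n,c+n]$ and fix all integers outside its translates by multiples of $N$. If $z$ is increasing on $(c-n,c]$ and on $(c,c+n]$, then $z\le v$.*

**Proof.** We check (W2). If $z$ preserves $(-\infty,r]$ for some $r$ between $b$ and $d$ inclusive, then $z[b,d]=\max(b-d,0)\le v[b,d]$. Otherwise we may assume by periodicity that $b,d\in(c-n,c+n)$.

On the first half of the interval, $z(i)\le i+n$. So for $b\le c$,
$$z[b,d]\le\max\{0,\ n+b-\max(c,d)\}\le v[b,d].$$
The second inequality holds because $v[b,d]\ge v[c,c]-(c-b)-\max(d-c,0)$.

On the second half, $z(i)\ge i-n$. So for $b>c$ we get in the same way
$$z^*[b,d]\le\max\{0,\ n-b+\min(c,d)\}\le v^*[b,d],$$
which is equivalent to $z[b,d]\le v[b,d]$. ∎

Divide the active steps into consecutive *rounds*. A round ends as soon as it contains, for each residue $c\bmod N$, a step $j\equiv c$ with $k_j\ge2$. Lemma 5 will show that all rounds are finite almost surely. The groups $G_j$ of one round together contain all the generators. Multiplying by all these groups therefore strictly enlarges every nonempty proper subset of $W$.

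**Lemma 4.** *Given the schedule, any point $y$ is visited during the first $4N^2$ rounds with probability at least $(q/2)^{(6n+1)N}$.*

**Proof.** Let $i$ be the last active step of round $(4n+1)N$. By (W3), for $j\ge i$ we have $G_{i+1}\cdots G_j=I(v_j)$ for some $v_j$, with $v_i=\mathrm{id}$. Put
$$\kappa_j(c)=v_j[c,c]=\max\{w[c,c]:w\in I(v_j)\}.$$
This function has period $N$, and $|\kappa_j(c)-\kappa_j(c-1)|\le1$. If $s_c\notin G_j$, then $G_j$ preserves $(-\infty,c]$, so $\kappa_j(c)=\kappa_{j-1}(c)$. In particular, $\kappa_j(j)\le\kappa_{j-1}(j-1)+1$.

Let $J$ be the first $j>i$ with $\kappa_j(j)=n$, or $J=\infty$ if there is none. It depends only on the schedule. We claim that
$$\operatorname{inv}(v_j)\le2nN+\binom{k_j-1}2\qquad\text{for all finite } j \text{ with } i<j\le J. \tag{4}$$

Write $r=j+k_j-1$, and first let $r-N\le c\le j$. If $\max(c,i)<h\le j$, then $c<h$ and $c+N\ge h+k_h-1$, so $s_c\notin G_h$. Thus $\kappa_j(c)$ equals 0 for $c\le i$ and equals $\kappa_c(c)$ for $c>i$. In both cases $\kappa_j(c)\le n$.

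Let $v$ be the element of $v_jG'_j$ that is increasing on $j+1,\dots,r$. For the values of $c$ just considered, $v[c,c]=\kappa_j(c)\le n$. The remaining residues are represented by $j<c<r$, and there are two cases.

- If $v(c)\le c$, monotonicity gives $v[c,c]\le v[j,j]\le n$.
- If $v(c)>c$, it gives $v[c,c]=v^*[c,c]\le v^*[r,r]\le n$.

So $\operatorname{inv}(v)\le2nN$ by (2). The longest element of $G'_j$ has length $\binom{k_j-1}2$, and (4) follows.

Each round after step $i$ raises $\operatorname{inv}(v_j)$. By (4), $J$ is finite and belongs to one of the first
$$(4n+1)N+2nN+\binom{N-1}2+1\le4N^2$$
rounds. We now steer the record in two stages.

*First stage.* Let $R$ consist of the elements that hold $U$ in the slots $(J-n,J+n]$. By Lemma 2 and the choice of $i$, we have $RG_i\cdots G_1=W$. By Lemma 1, we obtain $u_i\in R$ with probability at least $(q/2)^{(4n+1)N}$.

*Second stage.* Given such a $u_i$, choose an $n$-element subset of $U$ with sum $y+X(u_i,J-n)$. Choose $z$ as in Lemma 3, with $c=J$, so that $u_iz$ holds this subset in the slots $(J-n,J]$. Every element $u$ of $S=u_izG'_J$ then satisfies $X(u,J)=y$. Since $z\le v_J$,
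$$u_i\in u_iz\,I(v_J^{-1})=SG_J\cdots G_{i+1}.$$
By (W3), every set in a sequence of expansions from $S$ to this set has the form $u_izI(w)$. The length of $w$ starts at $\binom{k_J-1}2$, ends at $\operatorname{inv}(v_J)$, and rises at every strict expansion. By (4), there are at most $2nN$ strict expansions. Lemma 1 gives $u_J\in S$ with probability at least $(q/2)^{2nN}$, and then $x_{t_J}=y$ by (3). ∎

### 3.3. The duration of a round

The length of the list enters the bound only at this point.

**Lemma 5.** *Given any history before a round, its expected number of active steps is at most $160N^2(1+pl)^2/q$.*

**Proof.** Fix a residue $c$, and suppose that $j\equiv c$ and $k_j=1$. Then $a_{j-N+1},\dots,a_j$ are all the $N$ moves, and their span $D_j=t_j-t_{j-N+1}$ lies between 0 and $l$.

Let $\gamma$ be the least positive integer such that $a_{j-N+1}$ is sampled at time $t_{j-N+1}+l+\gamma$. Let $\gamma'$ be the least positive integer such that $a_j$ is sampled at time $t_j+l+\gamma'$. These variables concern different moves and times after $t_j$. They are therefore geometric with parameter $p$, independent of each other and of the history up to $t_j$.

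We have $t_{j+1}\le t_{j-N+1}+l+\gamma$. If also $k_{j+N}=1$, then both moves have been made again by time $t_{j+N}$. In that case $\gamma$ and $\gamma'$ are known at this time, $t_{j+N}\ge t_j+l+\gamma'$, and
$$D_{j+N}\ge D_j+\gamma'-\gamma .$$
Repeat the construction at $j+N,j+2N,\dots$, using fresh independent geometric variables once a step with $k\ge2$ has occurred in this sequence. It follows that
$$\Pr\{k_j=k_{j+N}=\dots=k_{j+rN}=1\}\le\Pr\{S_r\le l\},$$
where $S_r$ is a sum of $r$ independent copies of $\gamma'-\gamma$.

Take $r=\lceil(3+p^2l^2)/q\rceil$. The variance of $S_r$ is $\sigma^2=2rq/p^2>2l^2$, and
$$\mathbf ES_r^4=\sigma^4\Big(3+\frac{6+p^2/q}{2r}\Big)\le4\sigma^4,$$
because $6q+p^2\le6$. The Paley–Zygmund inequality gives $\Pr\{S_r^2>\sigma^2/2\}\ge1/16$. By symmetry, $\Pr\{S_r>l\}\ge1/32$.

So, after any history, the next $(r+1)N$ active steps contain a step $j\equiv c$ with $k_j\ge2$ with probability at least $1/32$. The expected wait for such a step is at most $32(r+1)N$ active steps. It remains to sum over $c$ and use $r+1\le5(1+pl)^2/q$. ∎

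**Proof of Theorem 1.** After any history, the expected time to the next active step is at most $l+1/p$, since $l$ idle steps empty the list. By Lemma 5, a block of $4N^2$ rounds has expected duration at most $640N^4(1+pl)^3/(pq)$. By Lemma 4, it visits $y$ with probability at least $(q/2)^{(6n+1)N}$. Both estimates hold given any history before the block, with a new record started for each block. Summing over the blocks up to the first success gives the bound. ∎

Markov's inequality, applied to consecutive intervals of $\lceil2\Lambda\rceil$ steps, makes the constants in [12, Corollary 2] explicit.

**Corollary 1.** *For all $t\ge0$, $\ \Pr\{\tau>t\}\le2\cdot2^{-t/\lceil2\Lambda\rceil}$.*

## 4. Hard Instances

We first show that no length of the list removes the factor $\exp(\Theta(n^3))$ from the worst case.

**Theorem 2.** *Fix $p$. There is $c_p>0$ such that $T(n,p,l)\ge\exp(c_pn^3)$ for all $n\ge n_0(p)$ and all $l\ge0$. This holds even if the initial list is required to be empty.*

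**Proof.** Split the coordinates into 20 groups of nearly equal size. Put two moves in the same class if they meet the same set of groups. For large $n$, every class has at least $n^2/1000$ moves. Start with the empty list, and let $\mu$ enumerate the moves class by class.

The points $P_j=X(\mathrm{id},j)$ repeat with period $2N$. By Hoeffding's inequality and the union bound, for large $n$ some point $y$ has distance at least $0.4n$ from all of them. Put $w=\lfloor n^2/2000\rfloor$. We claim that
$$d(X(u,j),y)\le2\quad\Longrightarrow\quad\operatorname{inv}(u)\ge L:=nw/24. \tag{5}$$

Indeed, $X(u,j)+P_j$ then has at least $0.4n-2$ ones. It is the sum of $\mu(\theta)$ over the tokens $\theta\in u((-\infty,j])\triangle(-\infty,j]$. The tokens in $(j-w,j+w]$ belong to at most two classes, so their moves meet at most $n/5+4$ coordinates. For large $n$, at least $n/6$ ones remain. They require tokens of at least $n/12$ different moves that lie in the symmetric difference and outside $(j-w,j+w]$. Each such token is at distance at least $w$ from its slot. Now (2) gives (5).

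Break ties in favor of the move made least often so far, and then in favor of the move that comes first in the enumeration. This rule prefers the smallest token. Run the algorithm on a constant function and condition on the schedule. At active step $j$, the available token of rank $r$ is chosen with probability proportional to $q^{r-1}$.

Choose the free factor from $G'_j$ at random, with probability proportional to $q^{\operatorname{inv}(u_j)}$. Within the coset $u_{j-1}G_j$, the length is a constant plus the number of inversions among the $k_j$ permuted slots. The token of rank $r$ in the first of these slots contributes $r-1$ inversions. Hence $u_j$ is drawn from the coset with weights $q^{\operatorname{inv}}$.

This resampling preserves the measure $q^{\operatorname{inv}}$ on $W$, and that measure dominates the point mass at $\mathrm{id}$. Therefore $\Pr\{u_j=u\}\le q^{\operatorname{inv}(u)}$ for all $j$ and $u$. By (W4) with $z=\sqrt q$,
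$$\Pr\{\operatorname{inv}(u_j)\ge L\}\le q^{L/2}(1-\sqrt q)^{-N}\le q^{L/2}(2/p)^N=:\eta .$$
By (3) and (5), with probability at least $1/2$ the run stays at distance greater than 2 from $y$ during the first $\lfloor1/(2\eta)\rfloor$ active steps.

Now let $F(y)=0$ and $F=1$ elsewhere. The run on $F$ agrees with the run on the constant function until it comes within distance 2 of $y$. Thus $\mathbf E\tau\ge1/(4\eta)=\exp(\Omega(n^3))$. ∎

The cubic dependence on $l$ is also necessary.

**Theorem 3.** *Let $l\ge N$, and let $F$ be any function with a unique minimum. There is an initial outcome such that, for every tie-breaking rule,*
$$\mathbf E\tau\ge\frac l2\Big\lfloor\frac{p^2\lfloor l/N\rfloor^2}{8N}\Big\rfloor .$$

**Proof.** Put $\Delta=\lfloor l/N\rfloor$ and $R=\lfloor p^2\Delta^2/(8N)\rfloor$. Take the list in which $\mu(i)$ was made at time $\theta_i(0)=-(N-i)\Delta$, for $1\le i\le N$. Let $\theta_i(r+1)$ be the first time after $\theta_i(r)+l$ at which $\mu(i)$ is sampled.

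The deviation $\theta_i(r)-\theta_i(0)-r(l+1/p)$ is a centered random walk with step variance $q/p^2$. By Kolmogorov's inequality, all deviations with $i\le N$ and $r\le R$ are less than $\Delta/2$ in absolute value with probability at least $1-4NRq/(p\Delta)^2\ge1/2$.

On this event the times $\theta_i(r)$, $r\le R$, are distinct and occur in the cyclic order of the indices $i$. Also $\theta_i(R+1)>Rl$. By induction on time, during the first $Rl$ steps at most one available move is sampled at each step, and $\mu(i)$ is made exactly at the times $\theta_i(r)$. So the run stays among the points $X(\mathrm{id},j)$. There are at most $2N<2^n$ of them, and we can choose $x_0$ so that the optimum is not one of them. ∎

Theorems 1–3 together give the worst-case rate.

**Corollary 2.** *Fix $p$.*

1. *For $n\ge n_0(p)$, uniformly in $l\ge0$, $\ \ln T(n,p,l)=\Theta\big(n^3+\ln(l+1)\big)$.*
2. *For fixed $n\ge5$ and $l\to\infty$, $\ T(n,p,l)=\Theta(l^3)$.*

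For shorter lists the tie-breaking rule is immaterial, and for $l=o(n^2)$ we can find the leading constant.

**Theorem 4.** *Fix $p$ and let $l<N$. For any given tie-breaking rule, let $T'$ be the supremum of $\mathbf E\tau$ over all functions and initial outcomes. Then*
$$\ln T'=\frac{n^3}6\ln\frac1q+O\big(n^2\sqrt{l+1}\big).$$
*Moreover, $\ln T'=\Theta(n^3)$ as $n\to\infty$ if $l\le(1-\varepsilon)N$ for a fixed $\varepsilon>0$.*

**Proof.** *Upper bound.* Fix an optimum $y$. With probability $q^{nl}$, no unit vector is sampled during $l$ steps. After that all unit vectors are available.

We then require every step to use only coordinates where the current point differs from $y$. The unit vectors of the remaining such coordinates stay available. Let $d$ be the current distance to $y$.

- If a pair of these coordinates is available, the distance falls by 2 with probability at least $pq^{N-\binom d2}$.
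- Otherwise $\binom d2\le l$, and the distance falls by 1 with probability at least $pq^N$. This case occurs at most $\sqrt{2l}+1$ times.

The distances at which the first case occurs differ by at least 2. So, after any history, $y$ is reached within $l+n$ steps with probability at least $p^nq^E$, where
$$E=nl+N(\sqrt{2l}+1)+\sum_{i=1}^{\lfloor n/2\rfloor}\Big(N-\binom{2i}2\Big)=\frac{n^3}6+O\big(n^2\sqrt{l+1}\big).$$
Thus $T'\le(l+n)p^{-n}q^{-E}$.

*Lower bound.* Take the standard trap function: $F(x)=-d(x,y)$ for $x\ne y$, and $F(y)=-n-1$. Start at distance $n$ from $y$. Let $D\le n$ be the largest integer with $\binom{n-D+1}2>l$. Then $n-\sqrt{2l}-1\le D<n$. We may assume $D\ge4$, since otherwise the error term covers the claim.

Suppose that the distance $d$ satisfies $3\le d\le D$. A move that increases the distance is available, so the distance grows with probability at least $p$. It falls only if none of at least
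$$w_d=N-l-\binom{d+1}2>d(n-d)$$
available moves is sampled. This has probability at most $q^{w_d}$.

An *excursion* starts when the distance falls to $D$ or less. It ends when the distance exceeds $D$ or is at most 2. At any moment, its expected remaining duration is at most $np^{-n}$.

Suppose that an excursion has just reached distance at most $d$ for the first time, where $d\ge4$. To reach distance at most $d-2$, it must make a decreasing step from $d$ or $d-1$. The conditional probability of this is at most $np^{-n}q^{w_d}$. Hence an excursion ends within distance 2 of $y$ with probability at most $\prod np^{-n}q^{w_d}$, where the product runs over $d=D,D-2,\dots$ with $d\ge4$. Counting excursions gives
$$\ln\mathbf E\tau\ge\ln(1/q)\sum w_d-O(n^2).$$
The sum equals $D(N-l)/2-D^3/12+O(n^2)$, which is $n^3/6+O(n^2\sqrt{l+1})$. If $l\le(1-\varepsilon)N$, then $D=\Omega(n)$, and $w_d>d(n-d)$ shows that the sum is $\Omega(n^3)$. ∎

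## 5. Variants of the Algorithm

In the *modified* algorithm of [12], idle steps leave the list unchanged, so the list contains the last $l$ moves actually made. Let $\Omega'$ be the set of outcomes whose list consists of $l$ distinct moves. Irreducibility is proved in [12, Theorem 3] for $l<n(n-1)/4$. The exact range is about twice as large.

**Theorem 5.** *Consider the modified algorithm, with $n\ge5$ and $0<p<1$.*

1. *Let $l\le N-2$. For every $F$, and every tie-breaking rule that depends only on the current outcome and sample, the chain on $\Omega'$ is irreducible and aperiodic. For every $F$, rule, initial outcome and point $y$,*
$$\mathbf E\tau_y\le4N^3p^{-1}(2/q)^{(6n+1)N}.$$
*For fixed $p$ and large $n$, the worst case of $\mathbf E\tau$ over functions and rules is $\exp(\Theta(n^3))$.*
2. *Let $l\ge N-1$. Every run visits at most $2N<2^n$ points. So irreducibility fails, and for some $F$ the optimum is missed with positive probability.*

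**Proof.** Moves still leave the list oldest first, and the number of available moves still depends only on the past schedule. Hence Sections 3.1 and 3.2 and the proof of Theorem 2 apply without change.

Let $l\le N-2$. Then $k_j\ge2$ for all $j$, so each round has exactly $N$ active steps. The expected wait for an active step is at most $1/p$. Lemma 4 now gives the upper bound, and the proof of Theorem 2 gives the lower bound.

To prove irreducibility, start in $\Omega'$, so that $k_j=N-l$ for all $j$. Fix a target $(y,\psi)\in\Omega'$. Choose $u\in W$ that holds $\psi$, oldest entry first, in the slots $1-l,\dots,0$. For distinct moves $a$ and $a'$, we may add $N$ to all tokens of $a$ and subtract $N$ from all tokens of $a'$. This keeps every move in its slots and changes $X(u,0)$ by $a+a'$. Such sums generate $B^n$, so we can arrange that $X(u,0)=y$.

Take a multiple $J$ of $2N$ so large that $u\in G_1\cdots G_J$. Any available move can be the only one sampled, so with positive probability the run has a record with $u_J=u$. Its list after active step $J$ is $\psi$, and its point is $X(u,J)=X(u,0)=y$. The chain is aperiodic because idle steps are loops.

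If $l=N-1$, the first $N$ moves are distinct and are then repeated cyclically. If $l\ge N$, at most $N$ moves are ever made. In both cases at most $2N$ points are visited, and the first $N$ moves (or all the moves, if there are fewer) determine them. Any feasible order of these moves has positive probability for every $F$. Fix one such order and place the unique minimum of $F$ outside the resulting points. ∎

## 6. Further Research Directions

Our lower bounds leave two questions open. For $l\ge(1-o(1))N$, the bound $\exp(\Omega(n^3))$ relies on an unfavorable tie-breaking rule, and we do not know whether it holds for functions without ties. Theorem 3 starts from a specially spaced list, and the exponent of $l$ may be smaller than 3 when the initial list is empty.

It would also be useful to treat thresholds $p$ that decrease with $n$. The factor $2^{(6n+1)N}$ in Theorem 1 does not affect the order of $\ln T$ for fixed $p$, but it exceeds the factor $q^{-(6n+1)N}$ when $p$ is small.

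## References

1. A. Björner, F. Brenti. *Combinatorics of Coxeter Groups.* Springer, 2005.
2. A. Bufetov. Interacting particle systems and random walks on Hecke algebras. arXiv:2003.02730.
3. A. Bufetov, N. Pahuja. Periodic ASEP and random walks on affine Hecke algebra. arXiv:2609.10358.
4. B. Chazelle. The total $s$-energy of a multiagent system. *SIAM J. Control Optim.* 49 (2011); arXiv:1004.1447, Section 2.5.
5. I. A. Davydov. Tabu search for the discrete $(r|p)$-centroid problem. *Diskretn. Anal. Issled. Oper.* 19:2 (2012), 19–40.
6. P. Diaconis, R. L. Graham. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B* 39 (1977), 262–268.
7. P. Diaconis, A. Ram. Analysis of systematic scan Metropolis algorithms using Iwahori–Hecke algebra techniques. *Michigan Math. J.* 48 (2000), 157–190.
8. U. Faigle, W. Kern. Some convergence results for probabilistic tabu search. *ORSA J. Comput.* 4 (1992), 32–37.
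9. F. Glover. Tabu search, Part I. *ORSA J. Comput.* 1 (1989), 190–206.
10. F. Glover, S. Hanafi. Tabu search and finite convergence. *Discrete Appl. Math.* 119 (2002), 3–36.
11. B. W. Jackson. Universal cycles of $k$-subsets and $k$-permutations. *Discrete Math.* 117 (1993), 141–150.
12. Yu. A. Kochetov, E. N. Goncharov. Probabilistic tabu search algorithm for the multi-stage uncapacitated facility location problem. *Operations Research Proceedings 2000*, Springer, 2001, 65–70.
13. J. Lorenz. A stabilization theorem for dynamics of continuous opinions. *Physica A* 355 (2005); arXiv:0708.2981.
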